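# Instance-Optimality for Private KL Estimation of Bayesian Networks and Autoregressive Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study differentially private estimation, in KL divergence, of a distribution over sequences of $H$ tokens, where each whole sequence is one private record. The distribution comes from a Bayesian network with a known graph or, more generally, from an autoregressive model with a separate table at each position. Ye, Feldman and Talwar gave instance-optimal estimators for $H=1$. We determine the local minimax risk of every such model, at every parameter and sample size, under both approximate and pure privacy. The bounds match up to polylogarithmic factors, which in the pure case also apply to the sample size. The answer depends on how unpredictable tokens occur together within records, and their frequencies alone do not determine it. We then give one estimator that attains this risk on every instance, up to an explicit missing-mass term. Under approximate privacy it runs in near-linear time. We also show that no private estimator can avoid such a term.

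## 1 Introduction

Language models and generators of synthetic tables describe a record one token at a time, and they are scored by log-likelihood. Their excess loss is a KL divergence between distributions on sequences. When a record is a person's message or census row, the whole sequence must be protected.

**Definition 1 (Differential Privacy (DP) [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\varepsilon\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$, whenever $X'$ is obtained from $X$ by replacing one record.

Motivated by language modeling, Ye, Feldman and Talwar [YFT25] determined what privacy costs on each individual distribution when a record is a single token. This paper treats sequences.

**Problem Setting.** A record is $x\in[V]^H$, with $V\ge2$. Each position $t$ has its own finite set of *contexts*, and a known map sends the prefix $x_{<t}$ to a context $s_t$. An unknown table $p$ assigns a distribution $p_s$ on $[V]$ to each context, and
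$$P_p(x)=\prod_{t=1}^H p_{s_t}(x_t).$$
In a Bayesian network, $s_t$ is the configuration of the parents of node $t$. The context can also be the last few tokens, the state of an automaton, or the entire prefix. We make no positivity or mixing assumption.

A *cell* is a pair $j=(s,a)$ of a context and a token, and $k$ is the number of cells. Write $p_j=p_s(a)$. At position $t$ a record uses the cell $j_t=(s_t,x_t)$. Let $\mu_s$ be the probability of visiting $s$, and call $m_j=\mu_sp_j$ the *mass* of $j$. Given $n$ independent records, we want a private estimate with small error
$$\mathrm{KL}(P_p\|P_{\hat p})=\sum_s\mu_s\,\mathrm{KL}(p_s\|\hat p_s).\tag{1}$$

**One-Token Results (and Their Limitations).** One can apply [YFT25] with each record treated as a single symbol, but this learns little unless whole records repeat. One can instead apply it to each context and divide the privacy budget among the positions. This spends as much on a predictable token as on a surprising one. The new difficulty is that one record informs many cells, which compete for its budget.

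**Instance-optimality.** Following [FMST24, YFT25], we compare the error at $p$ with that of the best private estimator that is told a small neighborhood of $p$. This competitor knows the tables to within 10%, and it may allocate its budget with that knowledge.

**Main Contributions.**

- *The per-instance rate (Theorem 1).* Call a cell *uncertain* if $p_j\le2/3$. Let $N_S$ be the number of cells of a set $S$ that a record uses. Under approximate DP, a set $S$ of uncertain cells cannot be learned to relative error much below $h$ when
$$n\,\mathbb E\min\{h^2N_S,\ \varepsilon h\sqrt{N_S}\}\le|S|.$$
We prove that such sets are the only obstruction, in every model. For pure DP, $\varepsilon$ enters the minimum as a third term.
- *One estimator for all instances (Theorem 2).* Without knowing the neighborhood, it attains this rate plus a missing-mass term. The term vanishes when no cell is very rare. For weakly dependent models whose rare contexts are not nearly deterministic, it is absorbed by the rate (Corollary 3).
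- *A limit on adaptation (Theorem 4).* Some such term is necessary. Our threshold for "very rare" is optimal up to polylogarithmic factors.

### 1.1 Technical Contributions

**Random perturbations preserve statistics.** The weights $\mu_s$ in (1) depend on the unknown table. Perturbing the table by factors $1\pm h$ can change them exponentially in $hH$, which obstructs the usual local lower bounds. We show that a *random* perturbation preserves any fixed expectation up to a constant factor, even when the perturbed distribution is almost singular to the original. The proof combines Gaussian concentration with the entropy argument for Chang's inequality [IMR14].

**Peeling with predictable weights.** Each record spreads its budget over the cells that are still unresolved. The weight of a token depends only on the preceding tokens, so weighting does not bias the conditional probabilities. Resolved cells are removed, which frees budget for the others. A potential argument shows that the process can stall only at one of the obstructions above.

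**Pure privacy from inactive clipping.** We run many sign tests through one exponential mechanism [MT07] with clipped scores. Privacy itself implies that clipping is almost never active at the output. The tests can then be analyzed one coordinate at a time.

### 1.2 Other Related Works

Worst-case guarantees are known for private learning of product distributions [KLSU19, BKSW19], Markov random fields [ZKKW20], Markov chains [GGU26], and batches of independent tokens [KMMMU26]. PrivBayes [ZCPSX14] uses noisy Bayesian networks to generate synthetic data. Per-instance results cover one-parameter families [MSU22], Wasserstein estimation [FMST24], and the best clipping threshold for a histogram [LSZKG22]. The closest work is [YFT25], which is sharper than ours for $H=1$ because it loses only constants.

Several ingredients have earlier sources:

- The combination of a quadratic and a linear term in our rate parallels private simple hypothesis testing [CKMSU19].
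- The lower bounds use fingerprinting in its score form [BUV14, DSSUV15, CWZ23], coupling [ASZ21], and padding [BUV14, PTU24].
- Sorting coordinates recursively by frequency comes from [KLSU19]. Selecting on one batch and estimating on another is the "sampling twice" idea of [YFT25].
- Spreading a record's budget over its items, and removing released items, appear in private set union [GGKSSY20, SDH23].
- Our deletion certificate resembles greedy peeling [Cha00], and inactive clipping is an instance of generalization from privacy [DFHPRR15].

## 2 The Per-Instance Cost of Privacy

Throughout, $n\ge2$, $0<\varepsilon\le1$ and $0\le\delta\le1/(nH)$. Put
$$\beta=(2nk)^{-100},\qquad L=\lceil C_0\ln(2nk/\delta)\rceil,\qquad \tilde n=n/L^{12},$$
where $\delta$ is omitted from $L$ if it is zero. Here $C_0$ is a sufficiently large absolute constant, and $C$ denotes absolute constants that do not depend on $C_0$. We write $A\lesssim B$ for $A\le L^C(B+n^{-10})$, and $A\approx B$ if this holds in both directions.

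**Neighborhood Choices.** For a family $\mathcal F$ of statistics $f:[V]^H\to[0,1]$, let
$$\mathcal N_{\mathcal F}(p)=\Big\{q:\ |q_j-p_j|\le\tfrac{p_j}{10}\ \ \forall j,\qquad |\mathbb E_qf-\mathbb E_pf|\le\tfrac12\mathbb E_pf+\beta\ \ \forall f\in\mathcal F\Big\}.$$
The second condition plays the role of the constraint on the total mass of small symbols in [YFT25]. We let the competitor choose whichever statistics help it most:
$$\mathrm{lower}_{\varepsilon,\delta}(p,n)=\inf_{|\mathcal F|\le(2nk)^{10}}\ \inf_{\mathcal A\text{ is }(\varepsilon,\delta)\text{-DP}}\ \sup_{q\in\mathcal N_{\mathcal F}(p)}\ \mathbb E_{X\sim P_q^n}\,\mathrm{KL}(P_q\|\mathcal A(X)).$$
It may output any distribution on $[V]^H$, inside the model or not.

**Per-Instance Lower Bounds.** Define
$$g(z)=\begin{cases}\min\{z,\ \varepsilon\sqrt z\}&\delta>0,\\ \min\{z,\ \varepsilon\sqrt z,\ \varepsilon\}&\delta=0.\end{cases}$$
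For $0<h\le1$, a set $S$ of uncertain cells is *$h$-hard at sample size $n$* if $n\,\mathbb E_p\,g(h^2N_S)\le|S|$. Let
$$\Psi_n(p)=\sup\Big\{h^2|S|\min_{j\in S}m_j:\ S\ne\emptyset\text{ is $h$-hard at sample size }n\Big\}.\tag{2}$$

**Theorem 1 (Per-instance rate).** *For every model and every table $p$,*
$$\Psi_{Ln}(p)\ \lesssim\ \mathrm{lower}_{\varepsilon,\delta}(p,n)\ \lesssim\ \Psi_{\tilde n}(p).$$
*If $\delta>0$, then $\mathrm{lower}_{\varepsilon,\delta}(p,n)\approx\Psi_n(p)$.*

The two inequalities are proved in Appendices B and C.3. The last claim follows from them. Indeed, for $\delta>0$ and $K\ge1$ we have $g(z/K^2)\le g(z)/K$, and hence
$$\Psi_n\le\Psi_{n/K}\le K^2\Psi_n.\tag{3}$$

To interpret (2), suppose the cells of $S$ are each in doubt by a factor $1\pm h$. A record carries about $h^2N_S$ units of information about them. Privacy lets at most $\varepsilon h\sqrt{N_S}$ through, and pure privacy at most $\varepsilon$. The set is hard when all records together supply less than one unit per cell.

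### 2.1 Comparison to the One-Token Rate

The table evaluates (2) up to $\approx$, for $\delta>0$. Sums run over uncertain cells.

| Model | $\Psi_n(p)$ |
|---|---|
| One token | $\sum_j\min\{p_j,\ \frac1n+\frac1{n^2\varepsilon^2p_j}\}$ |
| The context is the whole prefix | $\sum_j\min\{m_j,\ \frac1n+\frac1{n^2\varepsilon^2m_j}\}$ |
| $H$ independent bits, each equal to $1$ with probability $1/H$ | $\min\{1,\ \frac Hn+\frac{H^2}{n^2\varepsilon^2}\}$ |
| A switch that is on with probability $1/H$, then $H$ bits that are fair if it is on and $0$ otherwise | $\min\{1,\ \frac Hn+\frac{H^3}{n^2\varepsilon^2}\}$ |

In the first three rows, $N_S\le L$ except with negligible probability, for every $S$ with masses at least $\beta$. In the second row this holds because each uncertain token shrinks the prefix probability by a factor $2/3$. So $\mathbb Eg(h^2N_S)$ is within a factor $O(L)$ of $g(h^2)\,\mathbb EN_S$. In the last row it has order $g(h^2|S|)/H$.

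The first row agrees with [YFT25] up to logarithms and one term of order $1/(n\varepsilon)$, which their additive neighborhoods charge for symbols of probability near zero. The second row shows that length alone costs nothing.

The last two models both have $\Theta(H)$ uncertain cells of mass $\Theta(1/H)$, yet their privacy costs differ by a factor $H$. The last model also separates the two privacy notions. Its risk starts to fall at $n\varepsilon\approx H^{3/2}$ under approximate DP, and only at $n\varepsilon\approx H^2$ under pure DP.

## 3 Instance-Optimal Estimation

Let $\gamma=2$ if $\delta>0$, and $\gamma=1$ if $\delta=0$.

### 3.1 A "Sort and Peel" Estimator

Put $n'=\lfloor n/L^{10}\rfloor$ and form $L^6$ disjoint batches of $L^4n'$ records. Each batch is used at most once. The estimator maintains a lower estimate $r_j$ of every $p_j$. Its basic step finds the cells that receive enough weight and improves their relative error from $h$ to $h/4$.

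> **Algorithm 1: Probe$(S,h,u)$**
>
> **Input:** a set $S$ of cells, an accuracy $h$, and weights $u_1,\dots,u_H$.
>
> **Weights:** position $t$ of a record gets weight $U_t=u_{1+c_t}$, where $c_t$ counts the cells of $S$ used before position $t$.
>
> **Select:** on a fresh batch, sum $h\sum_tU_t\mathbf 1\{j_t=j\}$ over records, for each $j\in S$. Release these sums by the Gaussian ($\delta>0$) or Laplace ($\delta=0$) mechanism. Let $R$ be the cells whose noisy sum is at least $\frac34L^4$. For $j\in R$, set $r_j\leftarrow\max\{r_j,1/(2n)\}$.
>
> **Refine:** repeat $L$ times on fresh batches. For $j=(s,a)\in R$ put $\theta_j=(1+h/8)r_j$ and
> $$v_j(x)=\textstyle\sum_tU_t\mathbf 1\{s_t=s\}\big(\mathbf 1\{x_t=a\}-\theta_j\big).$$
> Compute the signs of the batch sums of $v$ privately (Lemma C.1 with $B=3\varepsilon L^2$). Where the sign is positive, multiply $r_j$ by $1+h/16$.
>
> **Return** $R$.

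> **Algorithm 2: Sort and Peel**
>
> **Sort:** start with $r=0$ and with $S$ the set of all cells. For $\tau=\frac14,\frac18,\dots$, while $n'\varepsilon\tau\ge1$:
> - put $D=(n'\varepsilon\tau)^\gamma$ and $u_i=\mathbf 1\{i\le D\}/(n'\tau)$;
> - let $K_\tau=\mathrm{Probe}(S,1,u)$, and remove $K_\tau$ from $S$.
>
> **Flag** the cells with $r_j>1/2$.
>
> **Peel:** for each $\tau$, let $A$ be the unflagged cells of $K_\tau$. For $h=\frac14,\frac1{16},\dots$, while $h\ge\beta$:
> - put $u_i=g(h^2i)/(hi)$ and $S=A$;
> - repeat $L^2$ times: $S\leftarrow S\setminus\mathrm{Probe}(S,h,u)$;
> - *drop* the surviving cells, that is, set $A\leftarrow A\setminus S$.
>
> **Return:** in each context with a flagged cell, reset one such $r_j$ to $1$ minus the sum of the others. Clip all $r_j$ to $[0,1]$, and output $\hat p_s(a)\propto r_{(s,a)}+\beta$.

**Instance-optimality Guarantee.** Say that position $t$ of a record is *missed at sample size $n$* if
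$$\#\{t':m_{j_{t'}}\le2m_{j_t}\}>(n\varepsilon\,m_{j_t})^\gamma .$$
Let $\mathrm{Miss}_n(p)$ be the expected number of missed positions. For $H=1$ this is the total probability of the symbols below $1/(n\varepsilon)$. In general, a rare token is missed when its record has too many tokens that are about as rare or rarer.

**Theorem 2 (Per-instance upper bound).** *Algorithm 2 is $(\varepsilon,\delta)$-DP. For every model and every $p$,*
$$\mathbb E\,\mathrm{KL}(P_p\|P_{\hat p})\ \lesssim\ \Psi_{\tilde n}(p)+\mathrm{Miss}_{\tilde n}(p).$$
*For $\delta>0$ it uses $O(nH+kL^6)$ arithmetic operations, noise samples and evaluations of the context maps.*

Only cells of mass below $H^{1/\gamma}/(\tilde n\varepsilon)$ can be missed. If no cell has positive mass below this level, Theorems 1 and 2 give instance-optimality, whatever the dependence between tokens.

The estimator is also optimal for long-tailed instances whose rare cells do not come in bursts. For $\kappa\ge1$, call $p$ *$\kappa$-regular* if $\Pr[N_S>\kappa(1+\mathbb EN_S)]\le\beta$ for every set $S$ of cells. Product distributions are $L$-regular, by the Chernoff bound. Markov chains that contract total variation by half in any $\ell$ steps are $O(\ell L^2)$-regular, since positions $O(\ell L)$ apart are almost independent.

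**Corollary 3 (Regular models).** *Let $p$ be $\kappa$-regular.*

*(a) Suppose every context with $0<\mu_s\le3H^{1/\gamma}/(\tilde n\varepsilon)$ has $\max_ap_s(a)\le1-1/\kappa$. Then $\mathrm{Miss}_{\tilde n}(p)\lesssim\kappa\,\Psi_{\tilde n/(\kappa L)^2}(p)$. In particular, for $\delta>0$ the risk of Algorithm 2 is within $(\kappa L)^C$ of $\mathrm{lower}_{\varepsilon,\delta}(p,n)+n^{-10}$.*

*(b) Let $k_j$ count the uncertain cells whose mass lies in the same dyadic interval as $m_j$. For $\delta>0$, up to a further factor $\kappa$,*
$$\Psi_n(p)\approx\sum_{j\text{ uncertain}}\min\Big\{m_j,\ \frac1n+\frac1{n^2\varepsilon^2m_j}+\frac{k_j}{n^2\varepsilon^2}\Big\}.$$

**Discussions on the Missing-Mass Term.** A competitor that is told the neighborhood knows the likely token of every context for free. The next result shows that an estimator cannot always recover this knowledge.

**Theorem 4 (Limit on adaptation).** *There is an absolute constant $c>0$ with the following property. Let $1/(cH)\le\eta\le1/4$ and $n\varepsilon\ge4c\eta H^{1/\gamma}$. Consider the binary network with one root and $H$ children. For every $(\varepsilon,\delta)$-DP estimator there is a table $p$ whose nonzero masses are all at least $c\eta^2H^{1/\gamma}/(n\varepsilon)$, and on which the risk is at least*
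$$\frac c\eta\sum_{j\text{ uncertain}}m_j .$$

This sum bounds $\Psi(p)$ from above at every sample size. So an estimator with a polylogarithmic ratio to $\Psi$ must make an exception for cells as heavy as $H^{1/\gamma}/(n\varepsilon)$, up to polylogarithmic factors. For pure DP this is consistent with the radius $\ln d/(n\varepsilon)$ that [YFT25] prove necessary on $d$ symbols, taking $d=2^H$.

## 4 Conclusion

One quantity, $\Psi$, governs the local cost of private KL estimation in all Bayesian networks with a known graph, and one estimator attains it apart from very rare cells. Several questions remain. The logarithmic exponents are large and have not been optimized. The pure-DP estimator takes exponential time. Theorem 4 shows that the missing-mass threshold is tight in the worst case, but not that the term is optimal on each instance. Finally, the proofs require that a record visit each context at most once, so they do not cover tables shared across positions.

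## A Tools for Lower Bounds

**Lemma A.1 (Standard facts).**

*(a) Let $O,O'$ be the outputs of an $(\varepsilon,\delta)$-DP algorithm on neighboring datasets, and let $|T|\le B$. Then $\mathbb ET(O)\le\mathbb ET(O')+2\varepsilon\,\mathbb E|T(O')|+2\delta B$.*

*(b) Let $\xi$ and two datasets $X,X'$ be jointly distributed, and let $X,X'$ differ in $\Delta$ records. If $O$ is the output of an $(\varepsilon,0)$-DP algorithm on $X$, then $I(\xi;O)\le I(\xi;X')+\varepsilon\,\mathbb E\Delta$.*

*(c) Let $\xi_1,\dots,\xi_d$ be independent. Let $z_i\in[-1,1]$ be a mean-zero function of $\xi_i$, and let $w_i\in[-1,1]$ be a function of $O$ and $\xi_{<i}$. Then $\mathbb E\sum_iz_iw_i\le\sqrt{2d\,I(\xi;O)}$.*

*Proof.* For (a), apply Definition 1 to the level sets of the positive and negative parts of $T$.

For (b), $I(\xi;O)\le I(\xi;X')+I(\xi,X;O\mid X')$. The last term is at most the expected KL divergence between the output laws on $X$ and $X'$. By group privacy this is at most $\varepsilon\,\mathbb E\Delta$.

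For (c), if $O$ were independent of $\xi$, the sum would be a martingale with $\mathbb Ee^{\lambda\sum z_iw_i}\le e^{\lambda^2d/2}$. The Donsker–Varadhan inequality gives $\lambda\,\mathbb E\sum z_iw_i\le I(\xi;O)+\lambda^2d/2$. Optimize over $\lambda$. ∎

**The random perturbation.** Fix $h\le1/L$ and a set $S$ of cells. Let $S_s$ be its cells in context $s$, and assume $\pi_s:=\sum_{j\in S_s}p_j\le2/3$. Draw $\xi$ uniformly from $[-1,1]^S$ and define a table $q$ by
$$q_j=\begin{cases}p_j(1+h\xi_j)&j\in S,\\[2pt] p_j\Big(1-\dfrac{h\sum_{i\in S_s}p_i\xi_i}{1-\pi_s}\Big)&j=(s,a)\notin S.\end{cases}$$
Then $|q_j-p_j|\le2hp_j$. The rows $q_s$ are independent with means $p_s$, and a record uses each row at most once. Hence
$$\mathbb E_\xi P_q=P_p.\tag{4}$$

For $j\in S_s$ let $\sigma_j(a)=\partial_{\xi_j}\ln q_s(a)$, which has mean zero under $q_s$. Put $\Sigma_s(a)=\sum_{j\in S_s}|\sigma_j(a)|$. Differentiating shows that $\Sigma_s(a)\le2h$ if $(s,a)\in S$, and $\Sigma_s(a)\le4h\pi_s$ otherwise. The same bounds hold for $|q_s(a)/p_s(a)-1|$. With $\rho_s=\sum_{j\in S_s}q_j\ge\pi_s/2$, we obtain
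$$\Sigma_s\le4h,\qquad \mathbb E_{q_s}\Sigma_s+\mathrm{TV}(q_s,p_s)\le Ch\rho_s,\qquad \mathbb E_{q_s}\Sigma_s^2+\mathrm{KL}(q_s\|p_s)\le Ch^2\rho_s.\tag{5}$$

**Lemma A.2 (Stability).** *For every $f:[V]^H\to[0,1]$,*
$$\Pr_\xi\big[|\mathbb E_qf-\mathbb E_pf|>\tfrac12\mathbb E_pf+\beta\big]\le\beta^2.$$

*Proof.* Let $f'=(f+\beta)/2$ and $F(\xi)=\mathbb E_qf'\in[\beta/2,1]$. Draw one token $\omega_s\sim q_s$ independently for every context, and call this product law $Q$. Setting $x_t=\omega_{s_t}$ successively produces a record with law $P_q$. So we may regard $f'$ as a function of $\omega$.

Let $\tilde Q=f'Q/F$, with marginals $\tilde Q_s$. For $j\in S_s$,
$$\partial_{\xi_j}\ln F=\sum_a\big(\tilde Q_s(a)-q_s(a)\big)\sigma_j(a).$$
By (5), Pinsker's inequality, and superadditivity of KL divergence against a product measure,
$$\|\nabla\ln F\|_2^2\le16h^2\sum_s\|\tilde Q_s-q_s\|_1^2\le32h^2\,\mathrm{KL}(\tilde Q\|Q)\le32h^2\ln(2/\beta).$$

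The uniform law on the cube is a 1-Lipschitz image of a standard Gaussian. A $\lambda$-Lipschitz function of $\xi$ therefore deviates from its mean by more than $y$ with probability at most $2e^{-y^2/(2\lambda^2)}$. Let $M=\exp\mathbb E\ln F\ge\beta/2$. Since $h\le1/L$, we have $|\ln(F/M)|\le0.1$ except with probability $\beta^2$.

It follows that $M\le\mathbb EF\le e^{0.1}M+\beta^2\le1.2M$. So $|F-\mathbb EF|\le\frac12\mathbb EF$ on the same event. By (4), $\mathbb EF=(\mathbb E_pf+\beta)/2$, which gives the claim. ∎

## B Deferred Proof for the Per-Instance Lower Bound

We prove the first inequality of Theorem 1. Fix $\mathcal F$, an estimator, and a set that is $h_0$-hard at sample size $Ln$. Let $m$ be its smallest mass. We may assume $m>4\beta$, since otherwise its value in (2) is below $n^{-10}$.

In each context keep the lighter half of the set's cells, rounded up, and call the result $S$. Then $\pi_s\le2/3$. For a single cell this holds because the cell is uncertain, and for $d\ge2$ cells because $\lceil d/2\rceil/d\le2/3$. Use the random perturbation with $h=h_0/L$, and write $N=N_S$. Hardness gives
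$$G:=n\,\mathbb E_p\,g(h^2N)\le2|S|/L.\tag{6}$$

**Step 1: reduction to estimating $\xi$.** Let $\hat P$ be the output on $n$ records from $P_q$. For a context $s$ at position $t$, let $\hat p_s$ be the average of $\hat P(\cdot\mid x_{<t})$ over prefixes drawn from $P_q$ conditioned on $s_t=s$. For $j\in S$, let $\hat\xi_j$ be $(\hat p_j/p_j-1)/h$ clipped to $[-1,1]$. Thus $\hat\xi_j$ depends only on the output and on the coordinates of $\xi$ at earlier positions.

By the chain rule, convexity, and the Hellinger lower bound on KL divergence,
$$\mathrm{KL}(P_q\|\hat P)\ge\sum_s\mu_s(q)\sum_{j\in S_s}\big(\sqrt{q_j}-\sqrt{\hat p_j}\big)^2\ge\frac{h^2}{16}\sum_{j\in S}m_j(q)(\xi_j-\hat\xi_j)^2.$$
Apply Lemma A.2 to $\mathcal F$ and to the indicators of using each cell. With probability at least $47/48$, we have $q\in\mathcal N_{\mathcal F}(p)$ and $m_j(q)\ge m/4$ for all $j\in S$.

We will show that
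$$\mathbb E\langle\xi,\hat\xi\rangle\le|S|/12.\tag{7}$$
This gives $\mathbb E\|\xi-\hat\xi\|_2^2\ge|S|/6$, of which the exceptional event contributes at most $|S|/12$. So some $q\in\mathcal N_{\mathcal F}(p)$ has risk at least $mh^2|S|/768$, as required.

**Step 2: splitting a record.** Let $c_t$ count the cells of $S$ used before position $t$. Put $b=\lfloor\varepsilon^2/h^2\rfloor$ and $b_+=\max\{b,1\}$. Call position $t$ *early* if $c_t<b$. Split the remaining positions into segments $\{t:d\le c_t<2d\}$ for $d=b_+,2b_+,4b_+,\dots$. When $b=0$ there is also the initial segment $\{t:c_t=0\}$.

The number $\rho_{s_t}$ is the conditional probability of using a cell of $S$ at position $t$. Hence
$$\mathbb E_q\sum_{t:\,c_t<d}\rho_{s_t}=\mathbb E_q\min\{N,d\}.\tag{8}$$
For the same reason, given any prefix that ends at its $d$-th cell of $S$, the expected sum of $\rho_{s_t}$ over segment $d$ is at most $d$.

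We record two comparisons with $g$. First, $h^2\min\{N,b\}\le g(h^2N)$. Second, $N\ge b_+$ implies $h^2N\ge\varepsilon^2/2$, and so
$$2g(h^2N)\ge\begin{cases}\varepsilon h\sqrt N&\delta>0,\\ \varepsilon\min\{1,h\sqrt N\}&\delta=0.\end{cases}\tag{9}$$
By (4), averaging over $\xi$ turns expectations of functions of $N$ into expectations under $P_p$.

**Step 3: approximate DP.** Let $Z_j=\sum_{\ell\le n}\partial_{\xi_j}\ln P_q(X^\ell)$ be the score of the dataset. Integration by parts in $\xi_j$ gives
$$2\,\mathbb E\langle\xi,\hat\xi\rangle=\sum_{j\in S}\mathbb E\big[(1-\xi_j^2)\,\hat\xi_jZ_j\big].\tag{10}$$

Let $Z_j'$ be the part of $Z_j$ from early positions. Being early is determined by the prefix, so given $\xi$ this is a sum of $n$ independent mean-zero terms. By (5) and (8),
$$\sum_j\mathbb E(Z_j')^2\le Cnh^2\,\mathbb E\min\{N,b\}\le CG.$$
By Cauchy–Schwarz, the early positions contribute at most $C\sqrt{|S|G}$ to (10).

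The other positions of record $\ell$ contribute $\mathbb ET(\hat\xi,X^\ell)$, where
$$T(w,x)=\sum_{t\text{ not early}}\ \sum_{j\in S_{s_t}}(1-\xi_j^2)\,w_j\,\sigma_j(x_t),\qquad |T|\le4hH.$$
For fixed $\xi$ and $w\in[-1,1]^S$, this is a sum of martingale differences under $P_q$. The sum over segment $d$ vanishes unless $N\ge d$, and on that event its conditional second moment is at most $Ch^2d$. Its expected absolute value is therefore at most $Ch\sqrt d\,\Pr_q[N\ge d]$. The initial segment, if present, has expected absolute value at most $Ch\Pr_q[N\ge1]$, by (5) and (8). Summing and using (9),
$$\mathbb E_qT(w,X)=0,\qquad \varepsilon\,\mathbb E_q|T(w,X)|\le C\,\mathbb E_q\,g(h^2N).$$

Now replace $X^\ell$ in the input by an independent copy. The resulting estimate is independent of $X^\ell$ given $\xi$. Apply Lemma A.1(a) conditionally on $\xi$ and the data, and sum over $\ell$. This yields
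$$2\,\mathbb E\langle\xi,\hat\xi\rangle\le C\sqrt{|S|G}+CG+8n\delta hH.$$
The last term is at most $8/L$, so (6) gives (7).

**Step 4: pure DP.** Let $Q^d$ be the law of a record that follows $q$ while $c_t<d$, and follows $p$ afterwards. By (5) and (8), $\mathrm{KL}(Q^b\|P_p)\le C\,\mathbb E_qg(h^2N)$.

For $d\ge1$, the laws $Q^d$, $Q^{2d}$ and $P_q$ agree up to the $d$-th cell of $S$. Conditioning on that prefix and applying Pinsker's inequality gives
$$\mathrm{TV}(Q^d,Q^{2d})\le Ch\sqrt d\,\Pr_q[N\ge d],\qquad \mathrm{TV}(Q^d,P_q)\le\Pr_q[N\ge d].$$
Coupling one token at a time gives $\mathrm{TV}(Q^0,Q^1)\le Ch\Pr_q[N\ge1]$. Pass from $Q^b$ to $P_q$ by doubling $d$ until $d\ge h^{-2}$, and then use the second bound. By (9),
$$\varepsilon\,\mathrm{TV}(Q^b,P_q)\le C\,\mathbb E_qg(h^2N).$$

Given $\xi$, couple each record optimally with a draw from $Q^b$. Lemma A.1(b) gives $I(\xi;\hat P)\le CG$. Order the coordinates of $\xi$ by position. Lemma A.1(c) then gives $\mathbb E\langle\xi,\hat\xi\rangle\le C\sqrt{|S|G}$, and (7) follows from (6). ∎

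## C Deferred Proofs for Per-Instance Upper Bounds

### C.1 Useful Lemmas

We use Laplace noise of scale $\Delta_1/\varepsilon$ for $\ell_1$-sensitivity $\Delta_1$. We use Gaussian noise of standard deviation $C\Delta_2\sqrt L/\varepsilon$ for $\ell_2$-sensitivity $\Delta_2$. In this subsection $n'\ge1$.

**Lemma C.1 (Private signs).** *Let $v$ be a public map from records to $\mathbb R^R$, with $|R|\le k$, and let $B>0$. Let $Z$ be the sum of $v$ over a batch of $n_0$ i.i.d. records. There is an $(\varepsilon,\delta)$-DP mechanism that returns $w\in\{\pm1\}^R$ and has the following accuracy. Suppose that $\|v\|_\infty\le B$ always, and that*

- *if $\delta>0$, then $\Pr[\|v(X)\|_2>B]\le\eta$;*
- *if $\delta=0$, then $\Pr[|\langle w',v(X)\rangle|>B]\le\eta$ for every fixed $w'\in\{\pm1\}^R$.*

*Then, except with probability $3n_0\eta+2ke^{-L}$, we have $w_j=\mathrm{sign}(Z_j)$ whenever $|Z_j|\ge CBL/\varepsilon$.*

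*Proof.* For $\delta>0$, clip each vector to norm $B$, add Gaussian noise to the sum, and take signs.

For $\delta=0$, sample $w$ with probability proportional to
$$\exp\Big(\frac{\varepsilon}{12B}\sum_\ell\mathrm{clip}_{[-3B,3B]}\langle w,v(X^\ell)\rangle\Big).$$
Replacing a record changes the exponent by at most $\varepsilon/2$, so this is $(\varepsilon,0)$-DP.

Call $w$ *tame* if $|\langle w,v(X^\ell)\rangle|\le B$ for all $\ell$. Replacing $X^\ell$ in the input by an independent copy makes $w$ independent of $X^\ell$. By privacy, the output is therefore tame except with probability $e^\varepsilon n_0\eta$.

If $w$ is tame, no term is clipped, either at $w$ or after flipping $w_j$. If also $w_jZ_j<0$, the flip multiplies the probability by $e^{\varepsilon|Z_j|/(6B)}$. So the tame outputs with the wrong sign at $j$ have total probability at most $e^{-\varepsilon|Z_j|/(6B)}$. A union bound over $j$ finishes the proof. ∎

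Every call to Probe in Algorithm 2 satisfies
$$0\le u_i\le h\le1,\qquad \sum_iu_i^2\le\varepsilon^2L,\qquad\text{and, if }\delta=0,\quad h\sum_iu_i\le\varepsilon L.\tag{11}$$
In Sort this follows from the choice of $D$. In Peel we have $u_i\le\min\{h,\varepsilon/\sqrt i\}$, and also $hu_i\le\varepsilon/i$ if $\delta=0$.

By (11), the Select step has $\ell_2$-sensitivity at most $2\varepsilon\sqrt L$, and $\ell_1$-sensitivity at most $2\varepsilon L$ if $\delta=0$. Its noise is calibrated to these bounds.

**Lemma C.2 (Accuracy of Probe).** *Assume (11), and that $(1-h)p_j\le r_j\le p_j$ on $S$. Let*
$$I_j=n'h\,\mathbb E\sum_tU_t\mathbf 1\{j_t=j\}.$$
*With probability at least $1-\beta$, we have $\{j\in S:I_j\ge1\}\subseteq R\subseteq\{j\in S:I_j\ge\frac12\}$, and on return $(1-h/4)p_j\le r_j\le p_j$ for all $j\in R$.*

*Proof.* The $j$-th sum in Select has mean $L^4I_j$ and summands in $[0,1]$. Its noise is at most $CL^2$ except with probability $2e^{-L}$. The Chernoff bound gives the claim about $R$. For $j\in R$ we have $p_j\ge m_j\ge I_j/n'\ge1/(2n)$, so Select preserves $r_j\le p_j$.

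Consider a repetition of Refine that starts with $(1-h)p_j\le r_j\le p_j$. Then $|\theta_j-p_j|\le hp_j$ and $\theta_j\le\frac98p_j$.

*The hypotheses of Lemma C.1 hold.* Clearly $\|v\|_\infty\le2\varepsilon\sqrt L\le B$. Let $\pi_t=\Pr[j_t\in S\mid X_{<t}]$ and $\Lambda_i=\sum_{t:c_t=i-1}\pi_t$. The running product of $e^{\pi_t}\mathbf 1\{j_t\notin S\}$ over these positions is a nonnegative supermartingale. It exceeds $e^L$ at some point if $\Lambda_i>L+1$. So all $\Lambda_i\le L+1$ except with probability $He^{-L}$.

Different positions involve different cells, so on this event
$$\|v\|_2^2\le\sum_tU_t^2\big(\mathbf 1\{j_t\in S\}+2\pi_t\big)\le\sum_iu_i^2(1+2\Lambda_i)\le B^2.$$

For $\delta=0$, fix $w$ and put $Y_t=w_{j_t}\mathbf 1\{j_t\in R\}$. On the same event, $\langle w,v\rangle$ differs from the martingale $M=\sum_tU_t(Y_t-\mathbb E[Y_t\mid X_{<t}])$ by at most $h\sum_iu_i\Lambda_i\le2\varepsilon L^2$. The increments of $M$ are at most $b=2\varepsilon\sqrt L$. Its predictable variance $\langle M\rangle$ is at most $\sum_iu_i^2\Lambda_i\le\nu:=2\varepsilon^2L^2$. Freedman's inequality [Fre75] states that
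$$\Pr[|M|\ge y,\ \langle M\rangle\le\nu]\le2e^{-y^2/(2\nu+2by/3)}.$$
Take $y=\varepsilon L^2$. Then Lemma C.1 applies with $\eta=(H+2)e^{-L}$, and the sign is correct whenever $|Z_j|\ge CL^3$.

*The sums are large when it matters.* Since $U_t\mathbf 1\{s_t=s\}$ is determined by the prefix, and $U_t\le h$,
$$\mathbb EZ_j=\frac{L^4I_j}{h}\Big(1-\frac{\theta_j}{p_j}\Big),\qquad \mathrm{Var}\,Z_j\le3L^4I_j,\qquad |v_j|\le2.$$
If $p_j\ge(1+h/4)r_j$, then $\mathbb EZ_j\ge L^4I_j/17$. If $p_j<(1+h/16)r_j$, then $\mathbb EZ_j\le-L^4I_j/17$. In both cases, Bernstein's inequality and $I_j\ge\frac12$ show that $Z_j$ has the sign of its mean and $|Z_j|\ge L^4/68$, except with probability $e^{-L}$.

So $r_j$ never passes $p_j$, and it grows as long as $p_j\ge(1+h/4)r_j$. Initially $r_j/p_j\ge\max\{1-h,1/(2n)\}$, so $L$ repetitions suffice. All the failure probabilities sum to at most $\beta$. ∎

**Lemma C.3 (Peeling stalls only at hard sets).** *Suppose all probes succeed. Then the cells dropped at $(\tau,h)$ lie in a set $T$ of unflagged cells of $K_\tau$ with $n'\,\mathbb Eg(h^2N_T)\le2|T|$.*

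*Proof.* Define
$$F(S)=n'\,\mathbb Eg(h^2N_S),\qquad \Phi(S)=n'\,\mathbb E\sum_{i\le N_S}hu_i.$$
The numbers $hu_i=g(h^2i)/i$ are nonincreasing and at most $1$, and $g$ is nondecreasing. Hence $F\le\Phi\le LF$ and $\Phi\le nH$.

Suppose a probe shrinks $S$ to $S'$. Every cell of $S$ that a record uses gets weight at least $u_{N_S}$. By Lemma C.2,
$$n'\,\mathbb E[N_{S'}\,hu_{N_S}]\le\sum_{j\in S'}I_j\le|S'|.$$
Therefore
$$\Phi(S)-\Phi(S')\ge n'\,\mathbb E[(N_S-N_{S'})\,hu_{N_S}]\ge F(S)-|S|.$$
If $F(S)>2|S|$, then $\Phi(S)>2$ and $\Phi(S')\le(1-\frac1{2L})\Phi(S)$. This cannot happen $L^2$ times in a row. So some set in the sequence has $F(S)\le2|S|$, and it contains all the survivors. ∎

**Lemma C.4 (From relative errors to KL).** *Suppose that $0\le r_j\le p_j$ for all $j$ before the Return step. Write $r_j=(1-e_j)p_j$ with $e_j\in[0,1]$. Then*
$$\mathrm{KL}(P_p\|P_{\hat p})\le5L\sum_{j\text{ unflagged}}m_je_j^2+k\beta.$$

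*Proof.* Let $\psi(x,y)=x\ln(x/y)-x+y$. Since $\ln z\le z-1$, the divergence $\mathrm{KL}(p_s\|\hat p_s)$ is at most the sum of $\psi(p_j,r_j+\beta)$ over the cells of $s$, after the reset.

For an unflagged cell this term is at most $p_je_j^2+\beta$ if $e_j\le\frac12$. Otherwise it is at most $p_j\ln(1/\beta)+\beta\le4Lp_je_j^2+\beta$.

A flagged cell has $p_j>\frac12$, so it is the only one in its context. After the reset, its estimate exceeds $p_j$ by $\Delta=\sum_ip_ie_i$, summed over the other cells of the context. Its term is at most $\Delta^2+\beta\le\sum_ip_ie_i^2+\beta$. Now apply (1). ∎

### C.2 Upper Bound: Proof of Theorem 2

If $n'=0$, no probe is run and the output is uniform. Then $\tilde n<1$, every position is missed, and the error is at most $H\ln V\le L\,\mathrm{Miss}_{\tilde n}(p)$. So assume $n'\ge1$.

**Privacy and running time.** There are at most $L+L^4$ probes, each using $L+1$ batches, so $L^6$ batches suffice. Each batch is read by one $(\varepsilon,\delta)$-DP mechanism, chosen from earlier outputs. Hence the algorithm is $(\varepsilon,\delta)$-DP. For $\delta>0$, precompute $\sum\theta_j^2$ in each context and accumulate weights by context. A batch then costs $O(H)$ per record plus $O(k)$.

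**Failures.** Some probe fails with probability at most $n\beta$, and the error never exceeds $H\ln(2V/\beta)$. We may therefore assume that all probes succeed.

In Sort, $\tau I_j$ is the probability that $j$ is among the first $\lfloor D\rfloor$ cells of $S$ used by a record. So every $j\in K_\tau$ has $m_j\ge\tau/2$, and after Sort it has $\frac34p_j\le r_j\le p_j$. In particular, the unflagged cells of $K_\tau$ are uncertain.

Let $M_\tau=\{j:2\tau<m_j\le4\tau\}$. Call $j\in M_\tau$ *on time* if $j\in K_{\tau'}$ for some $\tau'\ge\tau$, and *late* otherwise.

**On-time cells.** An on-time cell of $K_\tau$ has $m_j\le4\tau$. If it is dropped at accuracy $h$, then $e_j\le h$. The set $T$ of Lemma C.3 is $h$-hard at sample size $n'/2$, and its masses are at least $\tau/2$. So the on-time cells dropped at $(\tau,h)$ contribute at most
$$4\tau h^2|T|\le8\Psi_{n'/2}(p)$$
to $\sum m_je_j^2$. There are at most $L^2$ pairs $(\tau,h)$. Unflagged sorted cells that are never dropped have $e_j\le\beta$.

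**Late cells.** It remains to bound their total mass. Let $a_\tau$ be the expected number of positions that use a cell of $M_\tau$ and are missed at sample size $n'/(8L)$. If Sort does not reach level $\tau$, then $n'\varepsilon\tau<1$ and all such positions are missed. In that case $M_\tau$ has total mass $a_\tau$.

Suppose level $\tau$ is run. A late cell $j\in M_\tau$ has $\tau I_j<\tau<m_j/2$. So more than half of its mass comes from records with $N_S>D$, and the late mass in $M_\tau$ is at most $2\,\mathbb E[N_{M_\tau}\mathbf 1\{N_S>D\}]$.

Let $N^-$ count the record's cells of mass at most $4\tau$, and let $N^+$ count its late cells of larger mass. Then $N_S\le N^-+N^+$. There are two cases.

- If $N^->D/(2L)$, every position that uses a cell $j\in M_\tau$ is missed. Indeed $2m_j>4\tau$ and $(n'\varepsilon m_j/(8L))^\gamma\le D/(2L)$.
- Otherwise $N_S>D$ forces $N^+>D/2\ge LN_{M_\tau}$.

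Thus level $\tau$ adds at most $2a_\tau+(2/L)\,\mathbb EN^+$ to the late mass, where $\mathbb EN^+$ is the late mass so far. At most $L$ levels are run, so the total late mass is at most $2e^2\,\mathrm{Miss}_{n'/(8L)}(p)$.

Finally, $n'/(8L)\ge\tilde n$, and both $\Psi$ and $\mathrm{Miss}$ are nonincreasing in the sample size. Lemma C.4 completes the proof. ∎

### C.3 Proof for Matching Lower and Upper Bounds

We prove the second inequality of Theorem 1. The estimator knows $p$, and the data come from some $q\in\mathcal N_{\mathcal F}(p)$. Put the indicators of using each cell into $\mathcal F$.

Replace Sort as follows. For dyadic $\tau\ge2\beta$, let $K_\tau=\{j:2\tau<m_j(p)\le4\tau\}$. Set $r_j=0.9p_j$ on these classes, and $r_j=0$ elsewhere. Then $\frac34q_j\le r_j\le q_j$ and $m_j(q)\le7\tau$ on $K_\tau$. The unflagged cells of $K_\tau$ are uncertain under $p$. Cells outside all classes have $m_j(q)\le13\beta$.

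Run the rest of Algorithm 2. By Lemmas C.2–C.4 applied to $q$, it suffices to prove $\tau h^2|T|\le\Psi_{\tilde n}(p)$ for every set $T$ of unflagged cells of $K_\tau$ with
$$n'\,\mathbb E_qg(h^2N_T)\le2|T|.\tag{12}$$
If $n'=0$, skip the probes. Then $\tilde n<1$, every set of uncertain cells is hard, and the claim is immediate.

Otherwise we add statistics to $\mathcal F$ for each pair $(\tau,h)$. Start with $T^*$ equal to the unflagged cells of $K_\tau$. For $j\in T^*$ consider
$$f_j(x)=\mathbf 1\{x\text{ uses }j\}\,\frac{g(h^2N_{T^*}(x))}{N_{T^*}(x)}\in[0,1].$$
While some $j\in T^*$ has $n'\,\mathbb E_pf_j>10L$, add the current $f_j$ to $\mathcal F$ and delete $j$ from $T^*$. In total $|\mathcal F|\le k(1+\log_4(1/\beta))$, which is allowed.

When the process stops, summing over $j\in T^*$ shows that $T^*$ is $h$-hard under $p$ at sample size $n'/(10L)\ge\tilde n$. So $2\tau h^2|T^*|\le\Psi_{\tilde n}(p)$.

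Since $q\in\mathcal N_{\mathcal F}(p)$, each deleted cell has $n'\,\mathbb E_qf_j\ge4L$. List the cells of $T\setminus T^*$ used by a record $x$, in reverse order of deletion. When the $i$-th was deleted, at least $i$ cells used by $x$ were still present. Hence
$$\sum_{j\in T\setminus T^*}f_j(x)\le\sum_{i\le N_T(x)}\frac{g(h^2i)}{i}\le L\,g(h^2N_T(x)).$$
Taking expectations under $q$ and using (12) gives $4L|T\setminus T^*|\le2L|T|$. Thus $|T|\le2|T^*|$, which proves the claim. ∎

### C.4 Proof of Corollary 3

**(a)** Let $W(y)=\sum_{j:m_j\le y}m_j$. By regularity, except with probability $k\beta$, a position of mass $y$ is missed only if
$$(\tilde n\varepsilon y)^\gamma<\min\{H,\ \kappa(1+W(2y))\}.$$
If no cell mass satisfies this, we are done. Otherwise let $y^*$ be the largest one that does, and put $W=W(2y^*)$. Then $\mathrm{Miss}_{\tilde n}(p)\le W+kH\beta$, and we may assume $W>4\kappa k\beta$.

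A cell with $p_j>2/3$ and $0<m_j\le2y^*$ lies in a context with $\mu_s\le3y^*$. By assumption, the other cells of that context have total mass at least $m_j/\kappa$. They are uncertain and lighter than $j$. So uncertain cells contribute at least $W/(2\kappa)$ to $W$.

By pigeonhole, there is a set $S$ of uncertain cells with masses in $[m,2m]$, where $m\le2y^*$ and $w:=|S|m\ge W/(8\kappa L)$. It follows that $(\tilde n\varepsilon m)^\gamma\le32\kappa^2L(1+w)$. Since $N_S$ is an integer with mean at most $2w$,
$$\tilde n\,\mathbb Eg(N_S)\le2\tilde n\varepsilon\min\{w,\ w^{1-1/\gamma}\}\le\frac{4|S|\,\tilde n\varepsilon m}{(1+w)^{1/\gamma}}\le(\kappa L)^2|S|.$$
So $S$ is $1$-hard at sample size $\tilde n/(\kappa L)^2$, and its value in (2) is at least $w$. The statement about the risk follows from (3) and Theorems 1 and 2.

**(b)** By pigeonhole and (3), we may restrict (2) to sets within one dyadic class, with masses in $[m,2m)$ and $m\ge\sqrt\beta$. Put $w=|S|m$. By Jensen's inequality for the upper bound and regularity for the lower bound, $\mathbb Eg(h^2N_S)$ lies between constant multiples of
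$$w\min\Big\{h^2,\ \frac{\varepsilon h}{\sqrt{\kappa(1+w)}}\Big\}\qquad\text{and}\qquad w\min\Big\{h^2,\ \frac{\varepsilon h}{\sqrt{1+w}}\Big\}.$$
Solve for the largest $h\le1$ at which $S$ is hard. The value of $S$ is then within a factor $O(\kappa)$ of
$$|S|\min\Big\{m,\ \frac1n+\frac1{n^2\varepsilon^2m}+\frac{|S|}{n^2\varepsilon^2}\Big\}.$$
This is largest when $S$ contains all uncertain cells of the class, and there are at most $L$ classes. ∎

## D Deferred Proof for the Limit on Adaptation

We prove Theorem 4. Let $\alpha=c\eta H^{1/\gamma}/(n\varepsilon)\le1/4$. The root $x_0$ equals $1$ with probability $\alpha$. If $x_0=0$, all children are $0$. Otherwise the children are independent with biases $z_1,\dots,z_H$.

Draw the biases independently. With probability $1-\eta$, $z_t$ is uniform on $\{\eta,1-\eta\}$. With probability $\eta$, it is uniform on $[\eta,1-\eta]$, and we put $t$ in a set $J$. All nonzero masses are at least $\alpha\eta$, and
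$$\mathbb E\sum_{j\text{ uncertain}}m_j\le\alpha+3\alpha\sum_t\mathbb E\min\{z_t,1-z_t\}\le6\alpha\eta H.\tag{13}$$

Extract an estimate of $z_t$ from the output by averaging over prefixes, as in Step 1 of Appendix B. Let $w_t\in\{0,1\}$ indicate that this estimate exceeds $1/2$. It depends only on the output and on $z_{<t}$. Put
$$\phi_t(y)=\Pr[w_t=1\mid z_t=y],\qquad \Delta_t=\phi_t(1-\eta)-\phi_t(\eta).$$
We claim that $\sum_t\Delta_t\le H/4$ when $c$ is small.

**Approximate DP.** Define
$$T(w,x)=x_0\sum_{t\in J}w_t\,\frac{x_t-z_t}{z_t(1-z_t)}.$$
Writing $\Delta_t$ as the integral of $\phi_t'$ gives
$$\frac{\eta}{1-2\eta}\sum_t\Delta_t=\sum_{\ell\le n}\mathbb ET(w,X^\ell).$$
We have $|T|\le|J|/\eta$. For fixed $w$, $z$ and $J$, the variable $T(w,X)$ has mean zero and expected absolute value at most $\alpha\sqrt{2|J|/\eta}$. Since $\mathbb E|J|=\eta H$, Lemma A.1(a) bounds the right side by
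$$2n\varepsilon\alpha\sqrt{2H}+2n\delta H\le3c\eta H+2\le5c\eta H.$$
Hence $\sum_t\Delta_t\le5cH$.

**Pure DP.** Apply Lemma A.1(b) with the all-zero dataset as $X'$. The output has mutual information at most $\varepsilon n\alpha=c\eta H$ with $z$. Now apply Lemma A.1(c) to $\mathbf 1\{z_t=1-\eta\}-\mathbf 1\{z_t=\eta\}$ and $2w_t-1$. This gives $(1-\eta)\sum_t\Delta_t\le H\sqrt{2c\eta}$.

The claim thus holds in both cases. Given $t\notin J$, the bit $w_t$ disagrees with the likely value of child $t$ with probability $(1-\Delta_t)/2$. By Pinsker's inequality, each such error costs at least $2\alpha(\frac12-\eta)^2\ge\alpha/8$. The average risk is therefore at least
$$\frac\alpha8\,(1-\eta)\,\frac{3H}8\ge\frac{9\alpha H}{256}.$$
Comparing with (13), some table has risk at least $c/\eta$ times its total uncertain mass. ∎
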